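# Inertial dynamic algorithm with smoothing method for nonsmooth nonconvex semialgebraic optimization: bounded trajectories have finite length when α > 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $\ddot x+\frac{\alpha}{t}\dot x+\nabla_x\tilde f(x,\mu(t))=0$, where $\tilde f$ is a smoothing function of a locally Lipschitz function $f$ on $\mathbb R^n$. Its trajectories are known to converge when $\alpha>3$, $\tilde f$ is convex in $x$, $f$ has a minimizer and $\int^\infty t\mu(t)\,dt<\infty$. We assume instead that $\tilde f$ and $\mu$ are semialgebraic, or more generally definable in a polynomially bounded o-minimal structure. For $\alpha>3$ we prove that every bounded trajectory has finite length, without convexity and however slowly $\mu$ decreases to zero. Its limit $\bar x$ is stationary with respect to the smoothing, and $f(x(t))-f(\bar x)\le O(\mu(t))+o(t^{-2})$. Finite length can fail for each $0<\alpha\le3$. These results follow from a second-order Łojasiewicz theorem for time-dependent nonsmooth potentials definable in such a structure. The main tool is a vector field that follows a moving definable function and has an explicit Lipschitz constant.

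## 1 Introduction

Let $\mathbb R^n$ carry the Euclidean scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is locally Lipschitz, and the dynamic algorithm
$$\ddot x(t)+\frac\alpha t\dot x(t)+\nabla_x\tilde f(x(t),\mu(t))=g(t),\qquad t\ge t_0>0.\tag{1.2}$$
Here $\tilde f$ is a smoothing function of $f$, the parameter $\mu(t)$ decreases to zero, and $g$ is a perturbation.

Qu and Bian [22] introduced (1.2) for convex problems that have a minimizer. For $\alpha>3$ and $\int^\infty t\|g\|\,dt<\infty$, they proved convergence of the trajectory and the rate $o(t^{-2})$ under the hypothesis
$$(H_1):\qquad \int_{t_0}^\infty t\mu(t)\,dt<\infty .$$

Both convexity and $(H_1)$ are serious restrictions. Many applications of smoothing are nonconvex [5]. Moreover, an explicit discretization of (1.2) has steps of order $\sqrt{\mu}$. The choice $\mu\sim1/k$ after $k$ steps, which underlies Nesterov's complexity bound [19], therefore corresponds to $\mu(t)\sim t^{-2}$, and $(H_1)$ excludes it.

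We remove both restrictions for bounded trajectories with definable data. Throughout, *definable* refers to a fixed polynomially bounded o-minimal structure on the real field. Semialgebraic functions, globally subanalytic functions and real powers all belong to one such structure [11, 17].

We work with the more general inclusion
$$\ddot x(t)+\gamma(t)\dot x(t)+\partial_xF(t,x(t))\ni g(t),\tag{1.3}$$
where $F$ is locally Lipschitz and $\partial_x$ is the Clarke subdifferential in $x$. Suppose that $F$ and $\gamma$ are definable, that $F(t,\cdot)$ is $O(t^b)$-Lipschitz on bounded sets for some $b\ge-2$, and that
$$\lim_{t\to\infty}t\gamma(t)>3+b .$$
Theorem 4.1 shows that every bounded solution has finite length, provided $\|g(t)\|=O(t^{-1-\eta}\gamma(t))$ for some $\eta>0$. The potential $F(t,\cdot)$ need not converge. Theorem 4.2 applies this to (1.2).

### 1.1 Associated dynamic algorithms

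For a fixed smooth convex potential, the damping $\alpha/t$ was studied by Su, Boyd and Candès [23]. Convergence for $\alpha>3$ is due to Attouch, Chbani, Peypouquet and Redont [3], and the rate $o(t^{-2})$ to May [16]. The nonsmooth convex inclusion was treated in [2].

Without convexity, the basic result is the theorem of Łojasiewicz that bounded analytic gradient trajectories have finite length. Kurdyka extended it to o-minimal structures [15]. Haraux and Jendoubi [13] obtained a second-order version for constant damping by adding a small multiple of $\langle\nabla f(x),\dot x\rangle$ to the energy; see also [4]. Rapidly decaying forcing terms were allowed in [6], and certain slowly vanishing damping coefficients in [14].

These second-order arguments use a fixed potential with a locally bounded Hessian. In (1.2) the potential moves, and its Hessian grows like $1/\mu(t)$.

### 1.2 Smoothing methods

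The general theory of nonconvex smoothing gives stationarity of accumulation points [5]. Whole-sequence convergence of certain discrete variable smoothing methods was recently proved under Kurdyka–Łojasiewicz assumptions and conditions on the schedule [25, 26]; counterexamples are given in [24]. For inertial dynamics, Adly, Maulén and Vilches [1] study (1.2) for convex supremum functions, again under conditions on the schedule. We know of no published convergence theorem for (1.2) without convexity.

Our approach is to measure velocity relative to a field that moves with the level sets of the potential. In the time $s=\ln t$, a field with Lipschitz constant $\theta$ lowers the friction coefficient from $\alpha-1$ to at worst $\alpha-1-\theta$.

Lipschitz stratifications [18, 20, 21] provide fields tangent to a definable set, but with an unspecified constant. We show that the constant can be taken arbitrarily close to $\theta$ if features smaller than $t^{-\theta}$ are ignored. The rescaled potential $t^2\tilde f$ is $O(t^2)$-Lipschitz, so every $\theta>2$ is admissible. This gives the threshold $\alpha>3$.

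The idea of extending a field one stratum at a time comes from [18, 20, 21]. The bound on the speed of a definable moving set, obtained by selecting a curve, follows Kurdyka [15] and Daniilidis and Drusvyatskiy [8].

Section 2 collects preliminaries, and Section 3 constructs the vector fields. Section 4 proves the convergence theorems. Section 5 shows that the threshold for finite length is sharp.

## 2 Preliminaries

The letter $C$ denotes constants that may change from line to line, and $B$ is a closed ball. We write $\|\cdot\|_B$ for the supremum over $x\in B$. For a derivative, this supremum is taken over the points near which the map is $C^1$.

### 2.1 Smooth approximation

The following definition is modelled on [22], with convexity omitted.

**Definition 2.1.** A $C^1$ function $\tilde f:\mathbb R^n\times(0,\infty)\to\mathbb R$ is a *smoothing function* of a locally Lipschitz function $f$ if:

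1. $\tilde f(x,\mu)\to f(x)$ as $\mu\downarrow0$;
2. $|\nabla_\mu\tilde f|\le\kappa$ for a constant $\kappa$;
3. on each bounded set, $\nabla_x\tilde f(\cdot,\mu)$ is $L/\mu$-Lipschitz for $0<\mu\le1$, with $L$ depending only on the set.

For instance, if the $p_i$ are polynomials, then $\sum_i(p_i(x)^2+\mu^2)^{1/2}$ is a semialgebraic smoothing function of $\sum_i|p_i(x)|$.

We have $|\tilde f-f|\le\kappa\mu$. For every unit vector $e$,
$$\mu\langle\nabla_x\tilde f(x,\mu),e\rangle\le\tilde f(x+\mu e,\mu)-\tilde f(x,\mu)+L\mu/2 .$$
Since $f$ is locally Lipschitz, it follows that
$$\sup_{0<\mu\le1}\|\nabla_x\tilde f(\cdot,\mu)\|_B<\infty.\tag{2.1}$$

In (1.2), $\mu:[t_0,\infty)\to(0,1]$ is always $C^1$, nonincreasing and convergent to zero, and $g$ is continuous.

### 2.2 Preliminary results

We use cell decomposition, the monotonicity theorem, definable choice and dimension theory freely [10, 11]. We also need the following standard facts.

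- **(D1)** The curves of a definable family with values in a fixed bounded set have uniformly bounded length. Indeed, their coordinates have boundedly many intervals of monotonicity.
- **(D2)** A definable function $\psi(t)$ that is not eventually zero satisfies $\psi=t^r(a+O(t^{-\sigma}))$ as $t\to\infty$, for some $a\neq0$, $r\in\mathbb R$ and $\sigma>0$. Moreover $t\dot\psi/\psi\to r$ [11, 17]. If $\psi$ is bounded, then $t\dot\psi\to0$.
- **(D3)** If a definable map $Y(y,x)$ is continuous in $x\in B$ for each $y$, then it is jointly continuous for $y$ outside a definable set of smaller dimension [10, Chapter 6]. A continuous definable map is locally Lipschitz if its derivative, on the dense open set where it is $C^1$, is locally bounded.
- **(D4)** If $U$ is definable and locally Lipschitz and $p$ is an absolutely continuous curve, then almost everywhere $(U\circ p)'=\langle\zeta,p'\rangle$ for all $\zeta\in\partial U(p)$ [9, Theorem 5.8].

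The preparation theorem [12, Theorem 2.1] applies to finitely many definable functions $\phi_j(a,u)$, with $u\in\mathbb R$. It gives a finite definable partition on each piece of which
$$\phi_j(a,u)=A_j(a)\,|u-\vartheta(a)|^{r_j}E_j(a,u),\qquad C^{-1}\le E_j\le C.\tag{2.2}$$
All factors are definable, and the graph of $\vartheta$ misses the piece. We need a derivative bound as well.

**Lemma 2.1.** *The partition can be chosen to consist of $C^1$ cells such that, on each cell whose $u$-fibres are open intervals, (2.2) holds with $C^1$ factors and $|(u-\vartheta)\partial_uE_j|\le C$. In particular,*
$$|\partial_u\phi_j|\le C|\phi_j|/|u-e|,\tag{2.3}$$
*where $e$ is the endpoint of the fibre nearest to $u$.*

*Proof.* Subdivide so that each $\partial_uE_j$ is monotone in $u$ and has constant sign. On one side of $u$, the function $|\partial_uE_j|$ is then at least its value at $u$ throughout an interval of length $|u-e|$. Hence $|\partial_uE_j|\le C/|u-e|$.

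This suffices where $|u-e|\ge|u-\vartheta|/2$. Elsewhere $|u-\vartheta|$ is comparable to $|e-\vartheta|$, and we use the centre $e$, the exponent $0$ and the coefficient $A_j|e-\vartheta|^{r_j}$. The bounds survive further subdivision. Finally, (2.3) holds because the centre lies outside the fibre. ∎

**Lemma 2.2.** *Let $Y:I\times B\to\mathbb R^k$ range over a definable family of maps, where $I$ is an interval. Suppose that $\|Y\|$ and the Lipschitz constants of $Y(r,\cdot)$ are uniformly bounded. Then $\int_I\|\partial_rY\|_B\,dr$ is uniformly bounded.*

*Proof.* For $M>0$, choose definably a point $x(r)$ at which $\|\partial_rY\|\ge\min\{M,\frac12\|\partial_rY\|_B\}$. At this point,
$$\partial_rY=\frac d{dr}Y(r,x(r))-D_xY\,x'(r).$$
By (D1), the integral of the norm of the right side is bounded independently of $M$ and of the member of the family. Let $M\to\infty$. ∎

### 2.3 Existence and boundedness of solutions

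**Proposition 2.1.** *Suppose $\inf f>-\infty$ and $\int^\infty\|g\|\,dt<\infty$. Then (1.2) has a unique global solution for each initial position and velocity. The solution is bounded if $f$ has bounded sublevel sets.*

*Proof.* Local existence and uniqueness follow from Definition 2.1. As in [22], put
$$W=\tfrac12\|\dot x\|^2+\tilde f(x,\mu)+\kappa\mu\ \ge\ \tfrac12\|\dot x\|^2+f(x).$$
Then
$$\dot W=-\frac\alpha t\|\dot x\|^2+(\nabla_\mu\tilde f+\kappa)\dot\mu+\langle g,\dot x\rangle.\tag{2.4}$$
Thus $\dot W\le\|g\|\sqrt{2(W-\inf f)}$, so $W$ is bounded. Both assertions follow. ∎

## 3 Vector fields associated with a definable potential

### 3.1 Lifting of tangent vectors

**Definition 3.1.** A *gauge* on $\mathbb R^d$ is a finite partition into definable $C^1$ cells, together with finitely many definable $C^1$ functions of constant sign on each cell. Let $0\le\lambda\le\delta$. A vector $\xi$ is *$(\lambda,\delta)$-adapted* at $a$ if it is tangent to the cell containing $a$ and every function $\phi$ of that cell satisfies
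$$\big|D\phi(a)\xi-\lambda\phi(a)\ln|\phi(a)|\big|\le\delta|\phi(a)|,\qquad 0\ln0:=0.$$

Any finite list of definable functions is contained in a gauge, and finitely many gauges have a common refinement. Adding a $(0,\delta')$-adapted vector to a $(\lambda,\delta)$-adapted one gives a $(\lambda,\delta+\delta')$-adapted vector. Constants in Sections 3.1 and 3.2 never depend on $\lambda$ or $\delta$.

**Lemma 3.1.** *For every gauge $\mathcal G$ on $\mathbb R^{d+k}$ there is a gauge $\mathcal G'$ on $\mathbb R^d$ with the following property. If $\xi$ is $(\lambda,\delta)$-adapted to $\mathcal G'$ at $a$, then at every point $(a,u)$ some vector $(\xi,\xi')$ is $(\lambda,C\delta)$-adapted to $\mathcal G$.*

*Proof.* It suffices to treat $k=1$. We may subdivide $\mathcal G$ and treat its cells separately, making the base of each cell a union of cells of $\mathcal G'$. We argue by induction on the dimension of the base, which we identify with an open set. Subsets of the base of smaller dimension may therefore be discarded.

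For a graph $u=e(a)$, put $e$ and the functions $\phi_j(a,e(a))$ into $\mathcal G'$, and take $\xi'=De\,\xi$.

For a band, apply Lemma 2.1 and use $|u-\vartheta|$ as the new variable $u$. Subdivide so that each $u\partial_uE_j$ is monotone in $u$ with constant sign, and so that each fibre has a positive finite endpoint. Let $e(a)$ be the endpoint nearest to $u$ on the logarithmic scale. We treat the parts corresponding to the two endpoints separately.

Put $v=u/e(a)$, and regard $E_j$ as a function of $(a,v)$. Lemma 2.1 and its monotonicity argument, now in the variable $\ln u$, give
$$(1+|\ln v|)\,|v\partial_vE_j|\le C.\tag{3.1}$$

For almost every $a$, the covectors $D_aE_j(a,v)$ are bounded in $v$. Indeed, they can blow up only as $v\to0$, $1$ or $\infty$. By (D1), the integrals of $|\partial_{a_i}E_j(\cdot,v)|$ along coordinate lines are uniformly bounded. Fatou's lemma shows that the limits in $v$ are finite almost everywhere. We discard the exceptional set.

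Fix $j$, and subdivide the base so that the span of these covectors has constant dimension. Choose definable sections $v_i(a)$ whose covectors form a basis of this span with at least half the supremal volume. By Cramer's rule, every $D_aE_j(a,v)$ is a combination of the $D_aE_j(a,v_i)$ with coefficients of modulus at most $2$.

Put $\vartheta$, $e$, $A_j$, $v_i$ and $E_j(a,v_i(a))$ into $\mathcal G'$. By (3.1),
$$D_aE_j(a,v_i)\xi=D[E_j(a,v_i(a))]\xi-(v\partial_vE_j)(a,v_i)\,(\lambda\ln v_i+O(\delta))=O(\delta).$$
Hence $D_aE_j(a,v)\xi=O(\delta)$ for all $v$.

Take the lift of $\xi$ whose $v$-component is $\lambda v\ln v$. By (3.1), the derivative of $E_j$ along it is $O(\delta)$. The logarithmic derivative of $\phi_j=A_je^{r_j}v^{r_j}E_j$ is therefore $\lambda\ln|\phi_j|+O(\delta)$. ∎

From now on, points of $\mathbb R^{d+n}$ are written $(y,x)$, and *fibre* means fibre over the parameter $y$.

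**Lemma 3.2.** *Every gauge $\mathcal G$ on $\mathbb R^{d+n}$ has a "transfer gauge" $\mathcal G'$ on $\mathbb R^{d+n}$ with the following property. If $(\xi,v)$ is $(\lambda,\delta)$-adapted to $\mathcal G'$ at $(y,p)$, then at every $(y,q)$ some $(\xi,v^*)$ is $(\lambda,C\delta)$-adapted to $\mathcal G$ and satisfies*
$$v^*=v+\lambda(\ln r)(q-p)+O(\delta r)\qquad\text{whenever }r>0,\ \|q-p\|\le3r.$$

*Proof.* On the space of triples $(y,p,q)$, take a gauge that refines $\mathcal G$ in the variables $(y,q)$ and contains the functions $q_i-p_i$. Apply Lemma 3.1 to the projection onto $(y,p)$, and use $|z\ln(|z|/r)|\le Cr$ for $|z|\le3r$. ∎

**Lemma 3.3.** *Let $Z$ be a union of cells of a gauge $\mathcal G$, with closed fibres of dimension at most $k$. There is a definable $Z'\subset Z$, with closed fibres of dimension less than $k$, such that the following holds for $p\in Z_y\setminus Z'_y$. The fibre of the cell through $(y,p)$ has dimension $k$, and for each tangent vector $w$ of this fibre,*
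$$(0,w)\ \text{is}\ \big(0,\ C\|w\|/\min\{1,\operatorname{dist}(p,Z'_y)\}\big)\text{-adapted}.$$

*Proof.* On the $k$-dimensional fibres, choose pointwise the coordinate projection onto $\mathbb R^k$ with the largest Jacobian. Cell decomposition then writes these fibres, up to sets of smaller dimension, as $C^1$ graphs with uniformly bounded derivative over open subsets of coordinate $k$-planes.

For each of the $k$ coordinates, apply Lemma 2.1 to the functions of $\mathcal G$ on these graphs. Lift the resulting cells back to the graphs. Let $Z'_y$ be the closure of the union of all lower-dimensional pieces and all frontiers of fibres of lifted cells.

The segment from $u$ to $e$ in (2.3) lifts to a curve of length at most $C|u-e|$ that ends in $Z'_y$. So (2.3) gives the assertion. ∎

### 3.2 A vector field with an explicit Lipschitz constant

**Theorem 3.1.** *Let $\mathcal G$ be a gauge on $\mathbb R^{d+n}$ and let $B\subset\mathbb R^n$. There are a gauge $\mathcal G_*$ on $\mathbb R^d$, a definable function $\nu(y,\xi)\in[0,\infty]$ and a constant $C$ with the following properties.*

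*Let $\xi(y)\in\mathbb R^d$, $\varrho(y)\in(0,1)$, $\delta(y)>0$ and $\tau(y,r)$ be definable for $y$ in a definable set. Assume that $\tau$ is nondecreasing in $r\in[\varrho,1]$ and that $\tau(y,1)=0$. Suppose that for each $y$ there is $\lambda\in[0,\delta]$ such that $\xi$ is $(\lambda,\delta)$-adapted to $\mathcal G_*$ and*
$$|\tau(y,r)-\lambda\ln r|\le\delta\qquad(\varrho\le r\le1).\tag{3.2}$$
*Then there is a definable field $V(y,x)$, $x\in B$, such that:*

1. *$V(y,\cdot)$ is $(|\tau(y,\varrho)|+C\delta)$-Lipschitz;*
2. *for almost every $x$, each function $\phi$ of $\mathcal G$ satisfies*
$$\big|D\phi\,(\xi,V)-\lambda\phi\ln|\phi|\big|\le C\delta\,(|\phi|+\varrho\|\nabla_x\phi\|);$$
3. *$\|V\|\le C\nu(y,\xi)+C\sup_r r|\tau(y,r)|$.*

*Moreover, $\int\nu(y(r),y'(r))\,dr$ is uniformly bounded over any definable family of curves $y(r)$.*

*Proof.* **Step 1: the filtration.** Start with $Z_n=\mathbb R^{d+n}$ and $\mathcal G_n=\mathcal G$. Given $Z_k$ and $\mathcal G_k$, let $Z_{k-1}$ be the set from Lemma 3.3. Take a gauge $\mathcal G^\flat_{k-1}$ for which $Z_{k-1}$ is a union of cells. Let $\mathcal G_{k-1}$ refine $\mathcal G^\flat_{k-1}$ and the transfer gauges of $\mathcal G^\flat_{k-1},\mathcal G_k,\dots,\mathcal G_n$. The process ends with $Z_{-1}=\emptyset$.

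Obtain $\mathcal G_*$ by applying Lemma 3.1 to a common refinement of all the $\mathcal G_k$ that contains the coordinates $x_i$.

Each induction step below uses only points within distance $3$ of the point considered. We therefore start on the ball $B^+$ whose radius exceeds that of $B$ by $3n$, and shrink the ball at each step.

Let $\mathcal T^k_p$ be the affine space of vectors $v$ such that $(\xi,v)$ is tangent to the $\mathcal G_k$-cell at $(y,p)$. Set
$$\nu(y,\xi)=\max_k\sup_{p\in B^+}\operatorname{dist}(0,\mathcal T_p^k).$$
A definable curve $(y(r),p(r))$ is tangent to its cell for all but finitely many $r$. So $\operatorname{dist}(0,\mathcal T^k_{p(r)})\le\|p'(r)\|$ when $\xi=y'(r)$. The last assertion follows from (D1), by the selection used in Lemma 2.2.

**Step 2: the induction hypothesis.** Fix $y$ and suppress it. Call $v$ *adapted* if $(\xi,v)$ is $(\lambda,C\delta)$-adapted. Put
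$$d_k(x)=\min\{1,\varrho+\operatorname{dist}(x,Z_k)\}.$$
These functions are $1$-Lipschitz, and $\varrho\le d_k\le d_{k-1}\le d_{-1}=1$. By (3.2), the values of $\tau$ at comparable arguments differ by $O(\delta)$.

For $k=-1,\dots,n-1$ we construct a field $V_k$ and symmetric matrices $S_k$ with the following properties, where $r=d_k(x)$.

- **(A$_k$)** For $l>k$ and $\|q-x\|\le r$, some vector adapted to $\mathcal G_l$ at $q$ equals $V_k(x)+\tau(r)(q-x)+O(\delta r)$.
- **(B$_k$)** The field $V_k$ is Lipschitz, and $DV_k=S_k+O(\delta)$ almost everywhere. Also $\tau(r)I\preceq S_k(x)\preceq0$, and $S_k(\tilde x)=S_k(x)+O(\delta)$ when $\|\tilde x-x\|\le r/2$.

For $k=-1$, take $V_{-1}=0$ and $S_{-1}=0$. Property (A$_{-1}$) follows from the choice of $\mathcal G_*$, because a vector adapted to the coordinates $x_i$ is $O(\delta)$ on bounded sets.

**Step 3: prescribing the field on $Z_k$.** Assume (A$_{k-1}$) and (B$_{k-1}$). Write
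$$r=d_k(x),\qquad D=d_{k-1}(x),\qquad S=S_{k-1}(x),\qquad T=S-\tau(D)I .$$
Call $x$ *close* if $r\le D/20$. For such $x$, choose definably a nearest point $p\in Z_k$. Then $\|x-p\|\le r$ and $\operatorname{dist}(p,Z_{k-1})\ge D/2$.

The fibres of the $\mathcal G_k$-cell and the $\mathcal G_k^\flat$-cell through $p$ both have dimension $k$, so they have the same tangent space. Let $P_p$ be the orthogonal projection onto it, and put $Q_p=I-P_p$. Since $p$ is a nearest point, $P_p(x-p)=0$.

By (A$_{k-1}$), the space $\mathcal T_p^k$ contains an adapted vector within $O(\delta D)$ of $V_{k-1}(p)$. Let $v_p$ be the orthogonal projection of $V_{k-1}(p)$ onto $\mathcal T^k_p$. Then
$$v_p=V_{k-1}(p)+O(\delta D),\qquad P_p(v_p-V_{k-1}(p))=0.\tag{3.3}$$
By Lemma 3.3, $v_p$ is itself adapted to $\mathcal G_k$.

For $\|\tilde x-x\|\le D/4$, property (A$_{k-1}$) places $V_{k-1}(\tilde x)+\tau(D)(p-\tilde x)$ within $O(\delta D)$ of $\mathcal T^k_p$. Subtract the same statement for $\tilde x=x$ and use (B$_{k-1}$). This gives $Q_pT(\tilde x-x)=O(\delta D)$. Since $T$ is symmetric,
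$$Q_pT=O(\delta),\qquad TQ_p=O(\delta).\tag{3.4}$$

Next let $q$ be the nearest point chosen for a close point $\tilde x$ with $\|\tilde x-x\|\le r/2$. Then $\|p-q\|\le3r$. Apply Lemma 3.2, with $\xi=0$ and $\lambda=0$, to tangent vectors of length $D$ at $p$. Apply it also to transfer $v_q$ to $p$. In both cases the resulting vector is tangent to a $\mathcal G_k^\flat$-cell. We obtain, respectively,
$$\|P_pQ_q\|\le Cr/D,\qquad Q_p(v_q-v_p)=\tau(r)Q_p(q-p)+O(\delta r).\tag{3.5}$$

**Step 4: a discontinuous extension.** At close points, define
$$R(x)=v_p+\tau(r)(x-p),\qquad S_k(x)=P_pSP_p+\tau(r)Q_p .$$
Elsewhere put $R=V_{k-1}$ and $S_k=S_{k-1}$. In both cases $\tau(r)I\preceq S_k\preceq0$.

The field $R$ satisfies (A$_k$). At close points this follows by transferring $v_p$, and elsewhere it follows from (A$_{k-1}$). We claim that
$$R(\tilde x)-R(x)=S_k(x)(\tilde x-x)+O(\delta r)\qquad(\|\tilde x-x\|\le r/2).\tag{3.6}$$

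Suppose first that $r\ge D/100$. Then $d_k$ and $d_{k-1}$ are comparable throughout this ball. If $x$ is close, (3.3) and (3.4) give
$$R(x)=V_{k-1}(x)-T(x-p)+O(\delta r)=V_{k-1}(x)+O(\delta r),\qquad S_k(x)=S+O(\delta).$$
The same holds at every close point of the ball, and trivially at the other points. So (3.6) follows from (B$_{k-1}$).

Suppose now that $r<D/100$. Then $\tilde x$ is close. Put $a=x-p$ and $\tilde a=\tilde x-q$, so that
$$R(\tilde x)-R(x)=v_q-v_p+\tau(r)(\tilde a-a)+O(\delta r).$$
By (3.5), the $Q_p$-component of this vector is $\tau(r)Q_p(\tilde x-x)+O(\delta r)$.

By (3.3), (3.5) and (B$_{k-1}$), we have $P_p(v_q-v_p)=P_pS(q-p)+O(\delta r)$. The $P_p$-component is therefore
$$P_pS(\tilde x-x)+(\tau(r)-\tau(D))P_p\tilde a-P_pT(\tilde a-a)+O(\delta r).$$
The second term is $O(\delta r)$, because $\|P_p\tilde a\|\le Cr^2/D$ and $|\tau(r)-\tau(D)|\le\delta(2+\ln(D/r))$. The third term is $O(\delta r)$ by (3.4) at $x$ and at $\tilde x$, since the matrices $T$ at these two points differ by $O(\delta)$. Finally, $P_pSQ_p=P_pTQ_p=O(\delta)$. This proves (3.6).

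Comparing (3.6) at two centres gives $S_k(\tilde x)=S_k(x)+O(\delta)$ for $\|\tilde x-x\|\le r/4$. A bounded number of such steps extends this to radius $r/2$.

**Step 5: regularization.** We use a McShane-type formula, which preserves definability. For a large constant $A$, define the $i$-th component by
$$V_k^i(x)=\inf\Big\{R^i(\tilde x)+\big(S_k(\tilde x)(x-\tilde x)\big)^i+A\delta\|x-\tilde x\|\ :\ \|x-\tilde x\|\le d_k(\tilde x)/4\Big\}.$$
By (3.6), each competitor equals $R^i(x)+A\delta\|x-\tilde x\|+O(\delta r)$, with an error independent of $A$. Thus $V_k=R+O(\delta r)$, and (A$_k$) holds.

For large $A$, points with $\|x-\tilde x\|\ge r/20$ do not affect the infimum. In a small neighbourhood of $x$, the infimum may therefore be taken over the fixed set $\{\tilde x:\|\tilde x-x\|\le r/10\}$. After the $i$-th component of the linear map $S_k(x)$ is subtracted, each competitor is $O(\delta)$-Lipschitz, and so is their infimum. This proves (B$_k$).

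**Step 6: conclusion.** Put $V=V_{n-1}$. The construction is definable in $(y,x)$, since it does not use $\lambda$. Assertion 1 follows from (B$_{n-1}$).

Assertion 2 follows from (A$_{n-1}$) with $q=x$. Indeed, Lemma 3.3 gives $d_{n-1}\|\nabla_x\phi\|\le C|\phi|+\varrho\|\nabla_x\phi\|$ off $Z_{n-1}$.

For assertion 3, note that $\|v_p\|\le\|V_{k-1}(p)\|+\nu$. Each of the formulas in Steps 4 and 5 adds at most $\sup_r r|\tau(r)|$ to the supremum norm of a component. ∎

### 3.3 Two fields for a time-dependent potential

Let $U(t,x)$ be definable and locally Lipschitz. Suppose that $U(t,\cdot)$ is $O(t^{\theta_0})$-Lipschitz on $B$, where $\theta_0\ge0$. Fix a rational number $\theta>\theta_0$. All statements in this subsection concern sufficiently large $t$.

The first field crosses the level sets of $U$.

**Proposition 3.1.** *For every sufficiently large integer $N$ there exist:*

- *definable functions $c_1=-t^N,c_2,\dots,c_J=t^N$, with $J\ge3$, $c_{i+1}-c_i\to+\infty$, and $c_i=o(t^N)$ for $1<i<J$;*
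- *a finite set $K=-K\subset\mathbb R$ containing $0$, and constants $\sigma_0>0$ and $\beta\in(0,\frac12]$;*
- *a locally Lipschitz field $X(t,c,x)$, defined for $x\in B$ and $h(t,c):=\min_i\operatorname{dist}(c-c_i(t),K)>t^{-\sigma_0}$.*

*Almost everywhere these satisfy*
$$h\|D_xX\|\le C,\qquad h\langle\nabla_xU,X\rangle\ge h/2-C|U-c|,\tag{3.7}$$
$$h\|X\|+h^2\|\partial_cX\|+h\|\mathcal D_iX\|\le C\min\{1,h\}^\beta,\tag{3.8}$$
*where $c_i$ is the function nearest to $c$ and $\mathcal D_i=t\partial_t+t\dot c_i\partial_c$.*

*Proof.* Apply Theorem 3.1 with $y=(t,c)$ to a gauge containing $U-c$. By Lemma 2.1 there is a finite set $\Sigma$ of definable functions of $t$ such that $\xi=(0,1)$ is $(0,C/h_0)$-adapted to $\mathcal G_*$, where $h_0=\operatorname{dist}(c,\Sigma(t))>0$.

Taking $\tau=0$ and $\varrho=t^{-\theta}$, we obtain a field $X$ with
$$h_0\|D_xX\|\le C,\qquad h_0|\langle\nabla_xU,X\rangle-1|\le C(|U-c|+t^{\theta_0-\theta}),\qquad\int\|X\|_B\,dc\le C.\tag{3.9}$$
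These bounds survive any enlargement of $\Sigma$.

By (2.3), for any definable $q(t,c)\ge0$ we can enlarge $\Sigma$ so that
$$h_0\,q(t,c)\le C\int_{|\tilde c-c|\le h_0/2}q(t,\tilde c)\,d\tilde c .$$
With $q=\|X\|_B$, this gives $h_0\|X\|\le C$. Lemma 2.2 then bounds the integral of $\|\partial_cX\|_B$ over $|\tilde c-c|\le r/2$ by $C/r$, for every $0<r\le h_0$. A second enlargement gives $h_0^2\|\partial_cX\|\le C$. By (D3), we may also assume that $X$ is continuous off $\Sigma$. Finally, add $0$ and $\pm t^N$ to $\Sigma$.

Group the members of $\Sigma$ whose differences are bounded, and choose representatives $c_i$. By (D2), each member equals $c_i+k+O(t^{-\sigma})$ for some constant $k$ and some $\sigma>0$. Let $K$ contain these constants and their negatives. For small $\sigma_0$, the inequality $h>t^{-\sigma_0}$ implies $h\le2h_0$. This proves (3.7) and bounds the first two terms of (3.8) by a constant.

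Suppose the third term were unbounded as $t\to\infty$. Then it would tend to infinity along a definable curve $(t,c(t),x(t))$. Along this curve,
$$\mathcal D_iX=t\frac{dX}{dt}-t(\dot c-\dot c_i)\partial_cX-D_xX\,t\dot x .$$
By (D2), we have $t\,dX/dt=O(1/h)$, $|t(\dot c-\dot c_i)|=|t\dot h|=O(h)$ and $t\dot x\to0$. Hence $h\,\mathcal D_iX$ is bounded, a contradiction. By (D3), $X$ is locally Lipschitz.

It remains to gain the factor $h^\beta$ for small $h$. Write $c=c_i+k\pm h$, and let $q(t,h)$ be the supremum over $B$ of the left side of (3.8). Put $q_\infty(h)=\lim_{t\to\infty}q(t,h)$.

For fixed $h$, Lemma 2.2 in the variable $t$ shows that the third term tends to zero as $t\to\infty$. By (3.9) and Lemma 2.2, the integral of $\|X\|_B+\|\partial_h(hX)\|_B$ over small $h>t^{-\sigma_0}$ is bounded uniformly in $t$. By Fatou's lemma, $q_\infty(h)/h$ is integrable at $0$.

Thus $q_\infty(h)<h^\beta$ for some rational $\beta\in(0,\frac12]$ and all small $h$. The time after which $q(t,h)<h^\beta$ is a finite definable function of $h$. It is therefore at most $h^{-1/\sigma_0}$ for small $h$, once $\sigma_0$ is small enough. This proves (3.8). ∎

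The second field moves with the level sets. Write
$$\Lambda(u)=\frac{u\,\max\{0,\ln|u|\}}{\ln t}.$$

**Proposition 3.2.** *Let $c_1,\dots,c_J$ be definable functions of $t$, and let $H,\delta_0>0$. There are $\sigma_1>0$ and a locally Lipschitz field $V(t,u,x)\in\mathbb R^n$, for $u\in[-H,H]^J$ and $x\in B$, such that $V(t,\cdot,\cdot)$ is $(\theta+\delta_0)$-Lipschitz and, almost everywhere,*
$$\|V\|+\|t\partial_tV\|\le t^{-\sigma_1},\tag{3.10}$$
$$t\partial_tU+\langle\nabla_xU,V\rangle\le t\dot c_i+\Lambda(\phi_i)+\delta_0|\phi_i|+t^{-\sigma_1}\tag{3.11}$$
*for every $i$, where $\phi_i=U-c_i-u_i$.*

*Proof.* Apply Theorem 3.1 with parameter $y=t$ and space variables $(u,x)$ to a gauge containing all the $\phi_i$. This fixes $\mathcal G_*$ and $C$. Then choose a small rational $\delta>0$, and put
$$\xi=t,\qquad\lambda=1/\ln t,\qquad\varrho=t^{-\theta},$$
$$\tau(t,r)=-j\delta\quad\text{for }t^{-(j+1)\delta}<r\le t^{-j\delta},\quad j=0,1,\dots$$
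Only finitely many $j$ occur, so $\tau$ is definable. It satisfies (3.2) and $|\tau|\le\theta$.

For each nonzero function $\psi$ of $\mathcal G_*$, the quantities $t\dot\psi/\psi$ and $\ln|\psi|/\ln t$ have the same limit, by (D2). Hence $\xi$ is $(\lambda,\delta)$-adapted for large $t$.

The resulting field $(\Gamma,V)$ is $(\theta+C\delta)$-Lipschitz in $(u,x)$. The function $\nu(t,1)$ is definable and integrable, so $\nu(t,t)=t\nu(t,1)$ decays like a negative power of $t$. Also $r|\tau|\le\theta t^{-\delta}$. Thus $\|(\Gamma,V)\|$ decays like a negative power of $t$. Lemma 2.2, (D2) and (D3) now give (3.10) and local Lipschitz continuity.

The derivative of $\phi_i$ along $(\xi,\Gamma,V)$ is
$$t\partial_tU+\langle\nabla_xU,V\rangle-t\dot c_i-\Gamma_i .$$
Moreover $\varrho\|\nabla_{(u,x)}\phi_i\|=O(t^{\theta_0-\theta})$, and $|\lambda\phi\ln|\phi|-\Lambda(\phi)|\le\delta(|\phi|+t^{-\delta})$. Assertion 2 of Theorem 3.1 gives (3.11) when $\delta$, and then $\sigma_1$, are small enough. ∎

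## 4 Convergence of the dynamic algorithms

### 4.1 Finite length of trajectories

A solution of (1.3) is a $C^1$ curve with locally absolutely continuous velocity that satisfies the inclusion almost everywhere.

**Theorem 4.1.** *Let $F$ be locally Lipschitz, and let $F$ and $\gamma$ be definable in a polynomially bounded o-minimal structure. Let $x:[t_0,\infty)\to\mathbb R^n$ be a solution of (1.3) that stays in the interior of a ball $B$. Suppose that, for some $b\ge-2$ and $\eta>0$:*

1. *$F(t,\cdot)$ is $O(t^b)$-Lipschitz on $B$;*
2. *$\lim_{t\to\infty}t\gamma(t)>3+b$, where the limit may be $+\infty$;*
3. *$\|g(t)\|=O(t^{-1-\eta}\gamma(t))$.*

*Then $\int_{t_0}^\infty\|\dot x\|\,dt<\infty$, so $x(t)$ converges. Moreover,*
$$\lim_{t\to\infty}\int_t^{2t}r\|\dot x(r)\|^2\,dr=0.\tag{4.1}$$

*Proof.* We construct a moving upper bound $c$ for the energy that descends whenever the trajectory travels. Since the energy is bounded below, this bound cannot descend indefinitely.

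**Step 1: logarithmic time.** Put $s=\ln t$, and let a prime denote $d/ds$. For large $t$, define
$$m=\frac1{t\gamma-1},\qquad U=mt^2F,\qquad G=mt^2g .$$
Then
$$mx''+x'+\zeta=G,\qquad\zeta\in\partial_xU,\qquad\|G\|=O(t^{-\eta}).\tag{4.2}$$
The function $m$ is positive, bounded and definable in $t$, so $m'\to0$. Section 3.3 applies with $\theta_0=2+b$. By assumption 2, we can fix a rational $\theta>\theta_0$ and a number $a>0$ with $m\theta\le1-4a$ for large $t$.

From (4.2), $m\|x'\|'\le-\|x'\|+Ct^{\theta_0}$, so $\|x'\|=O(t^{\theta_0})$. Apply Proposition 3.1 with $N$ so large that
$$\|U\|_B+\|x'\|^2=o(t^N).\tag{4.3}$$
Put $H=1+\max K$. For a small $\varepsilon>0$, apply Proposition 3.2 with $\delta_0=\varepsilon/8$. Then fix $0<\sigma<\min\{1,\sigma_0,\sigma_1,\eta\}$. Below, $C$ is independent of $\varepsilon$ and $\sigma$, and $t$ is large in terms of all these choices.

**Step 2: the energy function.** Define
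$$\hat h=\min\{1,h+t^{-\sigma}\},\qquad\omega=\hat h^{1-\beta},\qquad\chi=[h-t^{-\sigma}]_+\,\hat h^{1-2\beta},\qquad Y=\varepsilon\chi X .$$
The field $Y$, extended by zero, is locally Lipschitz for all $c$. By (3.7) and (3.8),
$$\|D_xY\|\le C\varepsilon,\qquad\|Y\|+\|\mathcal D_iY\|+(h+t^{-\sigma})\|\partial_cY\|\le C\varepsilon\omega,\tag{4.4}$$
$$\langle\nabla_xU,Y\rangle\ge\tfrac12\varepsilon\chi-C\varepsilon|U-c|.\tag{4.5}$$
Considering the cases $h\ge2t^{-\sigma}$ and $h<2t^{-\sigma}$, we also find
$$\omega^2\le h+t^{-\sigma},\qquad\omega^2\le3\chi+3t^{-\sigma}.\tag{4.6}$$

Let $u_j(t,c)$ be the projection of $c-c_j$ onto $[-H,H]$. Put
$$\Phi=V(t,u(t,c),x)-Y(t,c,x),$$
$$\mathcal E=m\Big(\tfrac12\|x'\|^2-\langle x',\Phi\rangle\Big)+U-c.\tag{4.7}$$

For $1<i<J$, *zone $i$* is the set $\frac12(c_{i-1}+c_i)<c\le\frac12(c_i+c_{i+1})$. In this zone write $z=c-c_i$ and $w=z-u_i$. Then $h=\operatorname{dist}(z,K)$. If $w\ne0$, then $h=|w|+1$. In all cases $|w|\le\chi\le h$.

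In zone $i$, let $c$ evolve by
$$z'=\Lambda(w)-\frac\varepsilon8|w|-\varepsilon\omega\|x'\|+t^{-\sigma}.\tag{4.8}$$
The right side is continuous, and locally Lipschitz in $z$.

This motion cannot cross the upper boundary of the zone. Indeed, $\Delta=c_{i+1}-c_i$ is of order $t^r$ for some $r>0$. At $z=\Delta/2$, both $\Lambda(w)$ and $\Delta'/2$ equal $(r+o(1))\Delta/2$, so $z'<\Delta'/2$. If $c$ reaches the lower boundary and $i>2$, we continue in zone $i-1$.

We call such a function $c(s)$ a *barrier* if $\mathcal E\le0$ at its initial time. By (4.3), a barrier can be started at the top of zone $J-1$.

**Step 3: the energy estimate.** We claim that almost everywhere along a barrier,
$$\mathcal E'\le-a\|x'\|^2+C|\mathcal E|.\tag{4.9}$$

Regard $U$ as a function of $(s,x)$. There is $\zeta_0$ with $(\zeta_0,\zeta)\in\partial U$ [7, Proposition 2.3.16]. By (D4), $U'=\zeta_0+\langle\zeta,x'\rangle$. The fields are continuous, so the gradient formula [7, Theorem 2.5.1] extends (3.11) and (4.5) to $(\zeta_0,\zeta)$. From (4.2),
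$$\begin{aligned}\mathcal E'={}&-\|x'\|^2+\langle x',\Phi\rangle-m\langle x',\Phi'\rangle+m'\Big(\tfrac12\|x'\|^2-\langle x',\Phi\rangle\Big)+\langle G,x'-\Phi\rangle\\&+\zeta_0+\langle\zeta,\Phi\rangle-c_i'-z'.\end{aligned}\tag{4.10}$$

Put $\rho=\varepsilon\omega+t^{-\sigma}$, so that $\|\Phi\|\le C\rho$. In zone $i$, the coordinates $u_j$ with $j\neq i$ are constant. By (4.8),
$$|u_i'|\le\varepsilon\omega\|x'\|+t^{-\sigma},\qquad|z'|\le C(h+t^{-\sigma})+\varepsilon\omega\|x'\|.$$
Together with Proposition 3.2, (4.4) and (4.6), this gives
$$\|\Phi'\|\le(\theta+C\varepsilon)\|x'\|+C\rho .$$
Since $m\theta\le1-4a$, the first line of (4.10) is at most $-3a\|x'\|^2+C\rho^2$ for small $\varepsilon$.

By (4.7),
$$U-c\le|\mathcal E|+C\rho^2,\qquad|U-c|\le|\mathcal E|+C\|x'\|^2+C\rho^2 .$$
We have $\phi_i=w+(U-c)$. The function $\Lambda$ is nondecreasing, and it is $C$-Lipschitz on $[-4t^N,4t^N]$. Hence
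$$\Lambda(\phi_i)\le\Lambda(w)+C|\mathcal E|+C\rho^2 .$$
Now (3.11) and (4.5) yield
$$\zeta_0+\langle\zeta,\Phi\rangle-c_i'\le\Lambda(w)+\frac\varepsilon8|w|-\frac\varepsilon2\chi+C\varepsilon\|x'\|^2+C\rho^2+C|\mathcal E|+t^{-\sigma_1}.$$

Insert (4.8), and use $|w|\le\chi$ and $\varepsilon\omega\|x'\|\le a\|x'\|^2+C\rho^2$. For small $\varepsilon$ we obtain
$$\mathcal E'\le-a\|x'\|^2+C|\mathcal E|+\Big(C\rho^2-\frac\varepsilon4\chi+t^{-\sigma_1}-t^{-\sigma}\Big).$$
By (4.6), $\rho^2\le6\varepsilon^2(\chi+t^{-\sigma})+2t^{-2\sigma}$. So the bracket is nonpositive when $\varepsilon$ is small and $t$ is large. This proves (4.9), and we now fix $\varepsilon$.

By Gronwall's lemma, $\mathcal E\le0$ along every barrier. In particular $c\ge U-C$. By (4.3), no barrier reaches the bottom of zone $2$. Thus **every barrier eventually remains in one zone**.

**Step 4: finite length.** Consider a barrier that remains in zone $i$. At $z=\pm(H+1)$ we have $|w|=1$, and (4.8) gives $z'<0$.

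While $z\ge H+1$, (4.8) gives
$$\Big(\frac{\ln w}s\Big)'\le-\frac\varepsilon{16s}.$$
Since $\ln w\ge0$, this region is left in finite time, and it is never entered again.

If $z\le-H-1$ at some time, this inequality persists, and
$$\Big(\frac{\ln|w|}s\Big)'\ge\frac\varepsilon{16s}.$$
Then $|w|$ outgrows every power of $t$, so the barrier leaves the zone, a contradiction.

Therefore $|z|\le H+1$ eventually. There $\Lambda(w)=0$, and $z'\le-\varepsilon\omega\|x'\|+t^{-\sigma}$. Consider
$$\Psi(s,z)=\int_z^{H+1}\min\{1,\operatorname{dist}(r,K)+t^{-\sigma}\}^{\beta-1}\,dr .$$
This function is bounded, because $\beta>0$, and it is nondecreasing in $s$. Along the barrier,
$$\Psi'\ge-\frac{z'}\omega\ge\varepsilon\|x'\|-e^{-\sigma\beta s}.$$
Integration gives $\int^\infty\|\dot x\|\,dt=\int^\infty\|x'\|\,ds<\infty$.

**Step 5: proof of (4.1).** By Step 4 there are times $s_j\in[j,j+1]$ with $x'(s_j)\to0$. Let $i$ be the smallest index of a zone in which some barrier remains. Let $\ell_j$ be the value of $U-c_i$ at time $s_j$. At these times, $\mathcal E=\ell_j-z+o(1)$ uniformly in $z$.

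Put $\ell=\liminf\ell_j$. Step 4 gives $\ell\le H+1$. Also $\ell\ge-H-1$. Otherwise a barrier could start at $z=-H-1$, and it would end in a lower zone.

Fix $\epsilon_1\in(0,\frac12)$. At arbitrarily late times $s_j$ we can start a barrier with $z=\ell+\epsilon_1$. It remains in zone $i$, by the choice of $i$. For large $s$, (4.8) gives $z'\le t^{-\sigma}$ as long as $z\le H+2$. If the start is late enough, then $z\le\ell+2\epsilon_1$ at all later times. Hence $\mathcal E(s_j)\ge-3\epsilon_1$ for all large $j$.

Since $\mathcal E\le0$, (4.9) reads $(e^{Cs}\mathcal E)'\le-ae^{Cs}\|x'\|^2$. Therefore
$$a\int_{s_{j-1}}^{s_j}\|x'\|^2\,ds\le3e^{2C}\epsilon_1$$
for all large $j$. As $\epsilon_1$ is arbitrary and $\|x'\|^2ds=t\|\dot x\|^2dt$, this proves (4.1). ∎

**Remark 4.1.** By polynomial boundedness, assumption 1 always holds for some $b$. So assumptions 1 and 2 are automatic when $t\gamma(t)\to\infty$. In particular, take $g=0$ and a positive damping that is constant, or equal to a definable power $\alpha/t^q$ with $q<1$. Then bounded solutions have finite length for every definable locally Lipschitz potential $F(t,x)$.

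### 4.2 Stationarity and convergence rate on objective values

Following [5], associate with the smoothing the set
$$G_{\tilde f}(\bar x)=\operatorname{conv}\Big\{\lim_j\nabla_x\tilde f(x_j,\mu_j):x_j\to\bar x,\ \mu_j\downarrow0\Big\}.$$
It is compact by (2.1). The smoothing is *gradient consistent* if $G_{\tilde f}\subset\partial f$.

**Theorem 4.2.** *Let $\tilde f$ be a smoothing function of a locally Lipschitz function $f$, and let $\tilde f$ and $\mu$ be definable in a polynomially bounded o-minimal structure. Suppose $\alpha>3$ and $\|g(t)\|=O(t^{-2-\eta})$ for some $\eta>0$. Then every bounded trajectory of (1.2) has the following properties.*

1. *It has finite length and converges to a point $\bar x$.*
2. *$0\in G_{\tilde f}(\bar x)$. Thus $\bar x$ is Clarke stationary if the smoothing is gradient consistent, and it minimizes $f$ if $\tilde f$ is convex in $x$.*
3. *As $t\to\infty$,*
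$$\tfrac12\|\dot x(t)\|^2+f(x(t))-f(\bar x)\le2\kappa\mu(t)+o(t^{-2}).$$

*If $f$ has bounded sublevel sets, these conclusions hold for every trajectory.*

*Proof.* By (2.1), Theorem 4.1 applies to $F(t,x)=\tilde f(x,\mu(t))$ with $b=0$. This proves assertion 1.

Suppose $0\notin G_{\tilde f}(\bar x)$. By separation, there are a unit vector $e$ and $\epsilon>0$ such that $\langle e,\nabla_x\tilde f-g\rangle\ge\epsilon$ along the trajectory for large $t$. Then
$$\frac d{dt}\big(t^\alpha\langle e,\dot x\rangle\big)\le-\epsilon t^\alpha,$$
so $\langle e,\dot x\rangle\to-\infty$. This contradicts boundedness. If $\tilde f$ is convex in $x$, passing to the limit in the gradient inequality gives $G_{\tilde f}\subset\partial f$. Assertion 2 follows.

By (4.1) and summation over dyadic intervals,
$$\int_t^\infty\frac{\|\dot x(r)\|^2}r\,dr=o(t^{-2}).$$
Finite length also gives $\int_t^\infty\|g\|\|\dot x\|\,dr=o(t^{-2})$. Along a sequence of times with $\dot x\to0$, we have $W\to f(\bar x)$. Integrating (2.4) from $t$ up to these times yields
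$$W(t)-f(\bar x)\le2\kappa\mu(t)+o(t^{-2}),$$
which implies assertion 3. The last statement follows from Proposition 2.1. ∎

**Remark 4.2.** Under $(H_1)$, monotonicity gives $\mu(t)=o(t^{-2})$. Assertion 3 then extends the upper bound $o(t^{-2})$ of [22] to bounded trajectories of nonconvex definable problems. If $\bar x$ is a local minimizer, it also bounds $|f(x(t))-f(\bar x)|$ and gives $\|\dot x(t)\|=o(1/t)$.

## 5 Sharpness of the damping condition

**Example 5.1.** Let $f(x)=|x|$ on $\mathbb R$, with the Huber smoothing
$$\tilde f(x,\mu)=\begin{cases}\dfrac{x^2}{2\mu}+\dfrac\mu2,&|x|\le\mu,\\[4pt] |x|,&|x|>\mu.\end{cases}$$
Take $0<\alpha\le3$, $t_0=1$, $g=0$ and $\mu(t)=t^{-p}$, where $p=2\alpha/3$.

Substitute $x=t^{-p}y(u)$, with $u=t^{1+p/2}/(1+p/2)$. While $|y|\le1$, equation (1.2) becomes
$$y_{uu}+\big(1+p(p+1-\alpha)t^{-2-p}\big)y=0 .$$
The term $t^{-2-p}$ is a constant multiple of $u^{-2}$, so it is integrable in $u$. By variation of constants, every sufficiently small nonzero solution stays in $[-1,1]$ and satisfies $y_u=A\cos(u+u_0)+o(1)$ with $A\neq0$. Consequently,
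$$\dot x=t^{-\alpha/3}\big(A\cos(u+u_0)+o(1)\big),\qquad\int_1^\infty|\dot x|\,dt=\infty .$$
For $\alpha=3$, one such solution is $x(t)=t^{-2}\sin(t^2/2)$.

Thus $\alpha>3$ is necessary for the finite length assertion of Theorem 4.2, even for a convex function of one variable. These trajectories do converge, so the example does not decide the threshold for convergence alone.

## 6 Conclusions

For data definable in a polynomially bounded o-minimal structure and $\alpha>3$, bounded trajectories of (1.2) need neither convexity nor $(H_1)$ in order to converge. They have finite length, their limits are stationary with respect to the smoothing, and their objective values exceed the limiting value by at most $2\kappa\mu(t)+o(t^{-2})$. The finite length theorem holds for time-dependent nonsmooth definable potentials under the growth, damping and perturbation conditions of Theorem 4.1.

The results concern continuous time and finite dimension. They do not cover smoothings that need the unrestricted exponential function, such as log-sum-exp, because the preparation theorem used in Lemma 2.1 requires polynomial boundedness.

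## References

1. Adly, S., Maulén, J.J., Vilches, E.: Penalty-based smoothing and accelerated inertial dynamics for convex supremum optimization. arXiv:2601.15208 (2026)
2. Apidopoulos, V., Aujol, J.-F., Dossal, C.: The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case b ≤ 3. SIAM J. Optim. 28, 551–574 (2018)
3. Attouch, H., Chbani, Z., Peypouquet, J., Redont, P.: Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. Math. Program. 168, 123–175 (2018)
4. Bégout, P., Bolte, J., Jendoubi, M.A.: On damped second-order gradient systems. J. Differential Equations 259, 3115–3143 (2015)
5. Chen, X.: Smoothing methods for nonsmooth, nonconvex minimization. Math. Program. 134, 71–99 (2012)
6. Chill, R., Jendoubi, M.A.: Convergence to steady states in asymptotically autonomous semilinear evolution equations. Nonlinear Anal. 53, 1017–1039 (2003)
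7. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley (1983)
8. Daniilidis, A., Drusvyatskiy, D.: Sweeping by a tame process. Ann. Inst. Fourier 67, 2201–2223 (2017)
9. Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J.D.: Stochastic subgradient method converges on tame functions. Found. Comput. Math. 20, 119–154 (2020)
10. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)
11. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. 84, 497–540 (1996)
12. van den Dries, L., Speissegger, P.: O-minimal preparation theorems. In: Model Theory and Applications, Quad. Mat. 11, 87–116 (2002)
13. Haraux, A., Jendoubi, M.A.: Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. J. Differential Equations 144, 313–320 (1998)
14. Haraux, A., Jendoubi, M.A.: Asymptotics for a second order differential equation with a linear, slowly time-decaying damping term. Evol. Equ. Control Theory 2, 461–470 (2013)
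15. Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier 48, 769–783 (1998)
16. May, R.: Asymptotic for a second-order evolution equation with convex potential and vanishing damping term. Turkish J. Math. 41, 681–685 (2017)
17. Miller, C.: Expansions of the real field with power functions. Ann. Pure Appl. Logic 68, 79–94 (1994)
18. Mostowski, T.: Lipschitz equisingularity. Dissertationes Math. 243 (1985)
19. Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. 103, 127–152 (2005)
20. Nguyen, N., Valette, G.: Lipschitz stratifications in o-minimal structures. Ann. Sci. Éc. Norm. Supér. 49, 399–421 (2016)
21. Parusiński, A.: Lipschitz stratification of subanalytic sets. Ann. Sci. Éc. Norm. Supér. 27, 661–696 (1994)
22. Qu, X., Bian, W.: Fast inertial dynamic algorithm with smoothing method for nonsmooth convex optimization. arXiv:2112.09304 (2021)
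23. Su, W., Boyd, S., Candès, E.J.: A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J. Mach. Learn. Res. 17(153), 1–43 (2016)
24. Tao, M.: Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods. arXiv:2608.20859 (2026)
25. Tao, M.: Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework. arXiv:2609.28306 (2026)
26. Xu, J., Li, G., Pong, T.K.: Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263 (2026)
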